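# Nested Safe Sets for Adaptive Backup Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust adaptive backup control barrier functions certify a safe set from a parameter estimate and element-wise error bounds. We ask whether this set can be kept from shrinking during learning while the bounds follow the data in every direction of parameter space. For $N$ constant parameters and any decreasing sequence of compact convex parameter sets, we give a causal rule that produces element-wise bounds in changing coordinates. The resulting boxes are nested, and each is at most $12^{N+2}$ times wider than the current parameter set in every direction, regardless of the excitation and the number of updates. For globally Lipschitz backup dynamics and barriers, and with an enlarged Gronwall exponent, the certified safe sets are then nested. The exponential factor is unavoidable: every deterministic causal rule with nested boxes has a worst-case factor of at least $2^{(N-1)/2}/N$. For $N\ge2$, no finite factor is possible with fixed axes or with nested ellipsoids.

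**Index Terms**—Constrained control, adaptive control, set-membership estimation, control barrier functions.

## I. Introduction

A safety filter that learns its model should become more permissive as data arrive. Control barrier functions (CBFs) [2] enforce safety through quadratic programs (QPs), and backup CBFs (bCBFs) [3] accommodate input bounds by predicting the motion under a backup controller. Recent methods enlarge the resulting safe set online when the model is known [4], [5]. When it is not, adaptive CBFs use parameter error bounds to reduce their robustness margins [6], [7].

Daş, van Wijk, Molnar, Ames, and Burdick [1] combine these ideas. They simulate the backup flow with a parameter estimate and surround it with a tube computed in closed form from element-wise error bounds. Their certified set approaches the true implicit safe set when all the bounds tend to zero. Two difficulties arise before that limit. First, an update moves the center of the tube, so a previously certified state can be lost. Second, bounds along fixed axes can miss what the data reveal about combinations of parameters, even when those combinations determine the backup flow.

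The same conflict appears in adaptive model predictive control, where nested parameter sets are used to retain feasibility. At fixed complexity, nesting is obtained by fixing the facet directions [8], [9], or by accepting a new ball only if it lies inside the previous one [10]. Such sets can be arbitrarily wider than the data require. Recursive ellipsoids [11] and parallelotopes [12] turn with the data but need not be nested. For the related streaming problem with growing convex sets, the guarantees for monotone ellipsoids depend on the aspect ratio [13]. In adaptive control without excitation, this ratio is unbounded.

In this letter, we show that element-wise bounds can be nested and also tight in every direction, provided that their coordinates may change. The best possible tightness factor is $2^{\Theta(N)}$. To our knowledge, this is the first nested parameter enclosure of fixed complexity whose factor depends only on the dimension. For globally Lipschitz backup dynamics and barriers, it yields nested certified safe sets and a filter that needs neither an adaptation law nor the parameter sensitivity of the flow. As in [1], the safety guarantee applies to inputs that satisfy the filter constraints; we do not address their feasibility.

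## II. Preliminaries

Consider the system
$$\dot x=f(x)+g(x)u+\phi(x,u)\theta,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
where $\mathcal U$ is a convex polytope and $\phi$ is affine in $u$. The constant unknown parameter $\theta$ lies in $\Theta=\prod_{i=1}^N[\theta_i^-,\theta_i^+]$, with $\theta_i^-<\theta_i^+$. The safe set is $\mathcal C_{\rm S}=\{h\ge0\}$ and the backup set is $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm S}$. For a backup controller $k_{\rm b}:\mathbb R^n\to\mathcal U$, write
$$\psi_{\rm b}(x)\triangleq\phi(x,k_{\rm b}(x)),\qquad f_{\rm b}(x,\theta)\triangleq f(x)+g(x)k_{\rm b}(x)+\psi_{\rm b}(x)\theta .$$

**Assumption 1.** The controller $k_{\rm b}$ keeps $\mathcal C_{\rm B}$ forward invariant for every $\theta\in\Theta$. The maps $h$, $h_{\rm b}$, $f_{\rm b}(\cdot,0)$, and $\psi_{\rm b}$ are continuously differentiable and globally Lipschitz.

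Let $L_h,L_{h_{\rm b}}$ be Lipschitz constants of $h,h_{\rm b}$, and let $\varphi_{\rm b}(\tau,x)$ be the flow of $f_{\rm b}(\cdot,\theta)$. For a horizon $T>0$, the implicit safe set is
$$\mathcal C_{\rm I}\triangleq\{x:\ h(\varphi_{\rm b}(\tau,x))\ge0\ \ \forall\tau\in[0,T],\ \ h_{\rm b}(\varphi_{\rm b}(T,x))\ge0\}.\tag{2}$$

The method of [1] approximates this unknown set by integrating
$$\partial_\tau\hat\varphi=f_{\rm b}(\hat\varphi,\hat\theta),\qquad \partial_\tau\delta=L\delta+d(\hat\varphi),\qquad \hat\varphi(0,x)=x,\quad\delta(0,x)=0.\tag{3}$$
The certified set $\widehat{\mathcal C}_{\rm I}$ consists of the states at which
$$\bar h(\tau,x)\triangleq h(\hat\varphi(\tau,x))-L_h\delta(\tau,x),\qquad \bar h_{\rm b}(x)\triangleq h_{\rm b}(\hat\varphi(T,x))-L_{h_{\rm b}}\delta(T,x)\tag{4}$$
are nonnegative for all $\tau\in[0,T]$. In [1], $L$ is a Lipschitz constant of $f_{\rm b}(\cdot,\theta)$ valid over $\Theta$. Given bounds $|\theta_i-\hat\theta_i|\le\rho_i$, the forcing term is
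$$d(x)=\sum\nolimits_i\rho_i\big(\|\psi_{\rm b}(x)e_i\|^2+\sigma^2\big)^{1/2},$$
where $e_i$ is the $i$th coordinate vector and $\sigma>0$ smooths the norm. We allow $\sigma=0$ when no derivative is needed.

## III. Problem Formulation

Remarks 2 and 3 of [1] describe $\widehat{\mathcal C}_{\rm I}$ as improving when the bounds decrease. The improvement need not be monotone, even if the parameter intervals are nested.

**Example 1** (Learning removes a certified state). Let
$$\dot x_1=3x_1+\theta_1+u,\qquad \dot x_2=(x_1+10)\theta_2,\qquad \Theta=[-1,1]\times[-4,4],$$
with $k_{\rm b}=0$, $h=-x_1$, and $h_{\rm b}=-1-x_1$. Assumption 1 holds, with $L=5$ and $L_h=L_{h_{\rm b}}=1$. Take $\sigma=0$, and start from $\hat\theta=(0,0)$, $\rho=(1,4)$. For small $T$, the function $\bar h_{\rm b}$ is positive at $x_1=-2$ and equals $-34T+O(T^2)$ at $x_1=-1$. Hence some certified state with $x_1\in(-2,-1)$ has $\bar h_{\rm b}=0$.

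Suppose $\theta_1=1$ is now learned exactly, so that $\hat\theta'=(1,0)$ and $\rho'=(0,4)$. Put $\Delta=\hat\varphi_1'-\hat\varphi_1$ and $D=\Delta+\delta'-\delta$. Both predictions stay in $x_1>-10$, so (3) gives
$$\partial_\tau\Delta=3\Delta+1,\qquad \partial_\tau D=5D+2\Delta,\qquad\Delta(0)=D(0)=0.$$
Thus $\bar h_{\rm b}'=-D(T)<0$, and the state is no longer certified.

By continuity, the loss persists for small $\sigma>0$. It also occurs with the DREM estimator [14] used in [1], when $\theta=(1,0)$, some excitation is present, the first gain is large, and the second is small. This is consistent with the safety theorem of [1], whose constraints require the input to compensate for the motion of the set.

We describe the data by the parameters that remain consistent with them.

**Assumption 2.** At times $0=t_0<t_1<\cdots$, with $t_j\to\infty$, compact convex sets $\Theta=\Theta_0\supseteq\Theta_1\supseteq\cdots$ containing $\theta$ become available.

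Linear regressions with bounded errors produce such sets, as do exact regressions, for which $\Theta_j$ may have empty interior. The complexity of $\Theta_j$ can grow without bound, so the filter uses a simpler enclosure.

A *box* is a set
$$\mathcal B=\hat\theta+W[-1,1]^r,\qquad 0\le r\le N,$$
where $W=[w_1\ \cdots\ w_r]$ has linearly independent columns. It is an element-wise error bound in some linear coordinates. The bounds of [1] correspond to $w_i=\rho_ie_i$. We do not require $\hat\theta\in\Theta$. The width of a compact set $K$ along $v$ is
$$\operatorname{wid}(K,v)\triangleq\max_{a,b\in K}v^\top(a-b).$$

**Definition 1.** A *box estimator* is a deterministic rule that maps $\Theta_0,\dots,\Theta_j$ to a box $\mathcal B_j\supseteq\Theta_j$. It is *monotone* if $\mathcal B_{j+1}\subseteq\mathcal B_j$, and *$\kappa$-tight* if
$$\operatorname{wid}(\mathcal B_j,v)\le\kappa\operatorname{wid}(\Theta_j,v)\qquad\forall v\in\mathbb R^N.\tag{5}$$
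Both properties are required for all $j$ and all sequences in Assumption 2. Ellipsoid estimators are defined in the same way.

All directions appear in (5) because the relevant ones, the rows of $\psi_{\rm b}$, vary along the backup flow. Either property alone is easy to obtain. The smallest axis-aligned box is monotone, and the smallest box aligned with an Auerbach basis of $\Theta_j-\Theta_j$ is $N$-tight.

**Problem 1.** Determine whether a monotone box estimator can be $\kappa$-tight for a finite $\kappa$, and how $\kappa$ must grow with $N$. Use such an estimator to construct nested certified subsets of $\mathcal C_{\rm I}$.

## IV. Main Results

We proceed in four steps. First, we relate nested boxes to nested certified sets. Second, we show how to turn a box inside itself. Third, we construct the estimator and the filter. Fourth, we prove the lower bounds.

For $\eta\in\mathbb R^N$, define the seminorms
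$$\|\eta\|_x\triangleq\big(\|\psi_{\rm b}(x)\eta\|^2+\sigma^2\|\eta\|^2\big)^{1/2},\qquad \ell(\eta)\triangleq\operatorname{Lip}\big(\psi_{\rm b}(\cdot)\eta\big).$$
Given a box $\mathcal B$, let $\widehat{\mathcal C}_{\rm I}(\mathcal B)$ be the certified set obtained from (3) and (4) with
$$d(x)=\sum\nolimits_i\|w_i\|_x,\qquad L=\operatorname{Lip}\big(f_{\rm b}(\cdot,\hat\theta)\big)+\sum\nolimits_i\ell(w_i).\tag{6}$$
For axis-aligned boxes, $d$ is the function used in [1]. The exponent now also covers the variation of $d$ across the tube. For the initial box of Example 1, it is $7$ instead of $5$.

The first part of the next lemma adapts the monotonicity arguments for centered forms [15] and adaptive tubes [9] to (3).

**Lemma 1.** *Let Assumption 1 hold, and let $\mathcal B,\mathcal B'$ be boxes with smoothing parameters $\sigma\ge\sigma'\ge0$.*

1. *If $\mathcal B'\subseteq\mathcal B$, then $L'\le L$,*
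$$\|\hat\varphi'-\hat\varphi\|+\delta'\le\delta,\tag{7}$$
*and $\widehat{\mathcal C}_{\rm I}(\mathcal B)\subseteq\widehat{\mathcal C}_{\rm I}(\mathcal B')$. If $\theta\in\mathcal B$, then $\|\varphi_{\rm b}-\hat\varphi\|\le\delta$ and $\widehat{\mathcal C}_{\rm I}(\mathcal B)\subseteq\mathcal C_{\rm I}$.*
2. *If $\mathcal B'\not\subseteq\mathcal B$ and $\sigma=0$, then $\widehat{\mathcal C}_{\rm I}(\mathcal B)\not\subseteq\widehat{\mathcal C}_{\rm I}(\mathcal B')$ for some system satisfying Assumption 1 and some horizon.*

*Proof.* The inclusion means that $\hat\theta'=\hat\theta+Wz^0$ and $W'=WQ$, where $|z_i^0|+\sum_j|Q_{ij}|\le1$ for every $i$. Therefore, every seminorm $|\cdot|$ satisfies
$$|\hat\theta'-\hat\theta|+\sum\nolimits_j|w_j'|\le\sum\nolimits_i|w_i|.$$
Applying this to $\ell$ gives $L'\le L$. Applying it to $\|\cdot\|_x$ gives
$$\|\psi_{\rm b}(x)(\hat\theta'-\hat\theta)\|+d'(x)\le d(x).$$

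Let $\Delta=\|\hat\varphi'-\hat\varphi\|$. The function $d'$ has Lipschitz constant at most $\sum_j\ell(w_j')$. Hence, for almost every $\tau$,
$$\begin{aligned}\partial_\tau\Delta&\le\operatorname{Lip}\big(f_{\rm b}(\cdot,\hat\theta')\big)\Delta+\|\psi_{\rm b}(\hat\varphi)(\hat\theta'-\hat\theta)\|,\\ \partial_\tau\delta'&\le L'\delta'+d'(\hat\varphi)+\sum\nolimits_j\ell(w_j')\Delta .\end{aligned}$$
Adding these yields $\partial_\tau(\Delta+\delta')\le L(\Delta+\delta')+d(\hat\varphi)$, and comparison with (3) proves (7). It follows that
$$\bar h'\ge h(\hat\varphi)-L_h(\Delta+\delta')\ge\bar h,$$
and likewise $\bar h_{\rm b}'\ge\bar h_{\rm b}$. The choice $\mathcal B'=\{\theta\}$ gives the remaining claims of the first part. The second part is proved in the Appendix. ∎

Thus nested boxes are exactly what is needed to obtain nested certified sets for all systems. The difficulty is that turning a box inside itself consumes margin. If the data keep narrowing some directions and never narrow another, repeated turns can exhaust the margin in that direction.

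We prevent this by ordering the coordinates and giving them geometrically graded margins. In dimension $r$, set
$$\varepsilon_i\triangleq12^{\,i-r-1},\qquad \mathcal E_r\triangleq\prod\nolimits_{i=1}^r[-\varepsilon_i,\varepsilon_i].$$
The parameter set will be kept inside $\hat\theta+W\mathcal E_r$. A newly learned direction is placed first, as in the move-to-front rule [16], and one old coordinate is removed. The coordinates before the removed one move back by one place, which pays for the turn. Those after it are unchanged.

**Lemma 2.** *Let $Z\subseteq\mathcal E_r$ be nonempty, compact, and convex. Suppose $s\in\mathbb R^r$ satisfies*
$$\|s\|_1=1,\qquad\operatorname{wid}(Z,s)\le2\cdot12^{-r-2},\tag{8}$$
*and let $p$ be the midpoint of $s^\top Z$. Then there are $z^0\in\mathbb R^r$ and an invertible matrix $Q$ such that*
$$z^0+Q[-1,1]^r\subseteq[-1,1]^r,\qquad Z\subseteq z^0+Q\mathcal E_r,\qquad|\det Q|\le\tfrac34 .\tag{9}$$
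*The first coordinate of $Q^{-1}(z-z^0)$ is $144(s^\top z-p)$.*

*Proof.* After changing signs of coordinates, assume $s\ge0$. Let $S_i=s_i+\dots+s_r$ and $S_{r+1}=0$. Let $k$ be the least index with $S_{k+1}\le S_k/3$. Then $S_j<3S_{j+1}$ for $j<k$, so $S_k>0$ and
$$s_k\ge\tfrac23S_k\ge2S_{k+1},\qquad s_j\le2S_{j+1}\le3^{k-j}s_k\quad(j<k).\tag{10}$$
Consequently,
$$|p|\le\sum\nolimits_is_i\varepsilon_i\le\tfrac43\varepsilon_ks_k+\tfrac1{12}S_{k+1}\le\tfrac19s_k .\tag{11}$$
For the last step, use $S_{k+1}=0$ if $k=r$, and $\varepsilon_k\le1/144$ with (10) otherwise.

We first distribute each coefficient $s_j$, $j<k$, over later coordinates without overloading any of them. The intervals $I_j=(S_{j+1},S_j]$ for $j<k$, together with $I_k=(0,S_k]$, partition $(0,1]$. For $j<i\le k$, define
$$a_{ij}\triangleq|I_j\cap3I_i|/s_i,$$
where $3I_i=\{3t:t\in I_i\}$, $|\cdot|$ denotes length, and $a_{ij}=0$ if $s_i=0$. Then
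$$\sum\nolimits_{j<i\le k}a_{ij}s_i=s_j,\qquad\sum\nolimits_{j<i}a_{ij}\le3.\tag{12}$$
The equality holds because the sets $3I_i$, $i>j$, partition $(0,3S_{j+1}]\supseteq I_j$. For $i<k$, the inequality follows from $|3I_i|=3s_i$. For $i=k$, the intervals $I_j$ lie above $S_k$, so the sum is at most $2S_k/s_k\le3$.

Next, define $z^0=(p/s_k)e_k$ and
$$q_0=\frac{e_1+\dots+e_k}{144(1-S_{k+1})},\qquad q_j=\begin{cases}\frac18\big(e_j-\sum_{j<i\le k}a_{ij}e_i\big),&1\le j<k,\\[3pt] e_j-(s_j/s_k)e_k,&k<j\le r.\end{cases}$$
Let $Q=[q_0\ q_1\cdots q_{k-1}\ q_{k+1}\cdots q_r]$. We have $s^\top z^0=p$ and $s^\top q_0=1/144$, while (12) gives $s^\top q_j=0$ for $j\ne0$. Deleting row $k$ from the columns $q_j$, $j\ne0$, leaves a triangular matrix with nonzero diagonal. Hence $Q$ is invertible, and the formula for the first coordinate follows.

To prove the first inclusion, we bound the absolute row sums of $[z^0\ Q]$. The entries of $q_0$ are at most $1/96$. Even after multiplying $q_0$ by $4/3$, (10)–(12) bound these sums by
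$$\begin{cases}\frac18+\frac38+\frac1{72}<1,&i<k,\\[2pt] \frac19+\frac38+\frac12+\frac1{72}=1,&i=k,\\[2pt] 1,&i>k.\end{cases}$$
The stretched box therefore lies in $[-1,1]^r$. This proves the first inclusion and, by comparing volumes, the determinant bound.

Finally, write $z\in Z$ as $z=z^0+\sum_{j\ne k}y_jq_j$. By (8), $|y_0|\le144\cdot12^{-r-2}=\varepsilon_1$. For $i>k$, we have $y_i=z_i$, so $|y_i|\le\varepsilon_i$. For $1\le i<k$,
$$y_i=8z_i-8y_0(q_0)_i+\sum\nolimits_{1\le j<i}a_{ij}y_j .$$
Assume inductively that $|y_j|\le\varepsilon_{j+1}$ for $j<i$. Then (12) gives
$$|y_i|\le8\varepsilon_i+\tfrac1{12}\varepsilon_1+3\varepsilon_i\le12\varepsilon_i=\varepsilon_{i+1}.$$
In the column order of $Q$, these bounds are $\varepsilon_1,\dots,\varepsilon_r$. This proves the second inclusion. ∎

The lemma restores its own hypothesis $Z\subseteq\mathcal E_r$, so it can be applied indefinitely.

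We now define the estimator. Initially, let $r=N$, let $\hat\theta$ be the center of $\Theta$, and let $w_i=(\theta_i^+-\theta_i^-)e_i/(2\varepsilon_i)$. When $\Theta_j$ arrives, repeat the following steps, each time with $Z=\{z\in\mathbb R^r:\hat\theta+Wz\in\Theta_j\}$.

1. If $r\ge1$ and $Z$ has empty interior, choose $s$ with $\|s\|_1=1$ and $\operatorname{wid}(Z,s)=0$. Apply Lemma 2, replace $(\hat\theta,W)$ by $(\hat\theta+Wz^0,WQ)$, and delete the first column of $W$.
2. Otherwise, if some $s$ satisfies (8), make the same replacement without deleting a column.
3. Otherwise, stop and return $\mathcal B_j=\hat\theta+W[-1,1]^r$.

**Theorem 1.** *Under Assumption 2, each update ends after finitely many steps, and the resulting box estimator is monotone and $12^{N+2}$-tight.*

*Proof.* The inclusion $Z\subseteq\mathcal E_r$ holds initially and survives when the parameter set shrinks. Step 2 preserves it by (9). In Step 1, the first new coordinate vanishes on $Z$, and the remaining bounds $\varepsilon_2,\dots,\varepsilon_r$ are exactly those of $\mathcal E_{r-1}$. Thus Step 1 preserves it too. Every box therefore contains $\Theta_j$, and the boxes are nested by (9).

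Step 1 occurs at most $N$ times. Once $Z$ has interior, the $r$-dimensional volume of the box is bounded below by that of $\Theta_j$, which is positive. Each use of Step 2 multiplies this volume by at most $3/4$, so the update ends.

At termination, (8) has no solution. Hence, for any $v$ and $s=W^\top v$,
$$\operatorname{wid}(\mathcal B_j,v)=2\|s\|_1\le12^{r+2}\operatorname{wid}(Z,s)=12^{r+2}\operatorname{wid}(\Theta_j,v).\qquad∎$$

The filter holds $\mathcal B_j$ fixed on $[t_j,t_{j+1})$. For $H=\bar h_{\rm b}$ and each $H=\bar h(\tau,\cdot)$, $\tau\in[0,T]$, it imposes
$$\nabla H(x)\big(f(x)+g(x)u+\phi(x,u)\hat\theta\big)-\sum\nolimits_i\big|\nabla H(x)\phi(x,u)w_i\big|\ge-\alpha(H(x)),\tag{13}$$
where $\alpha$ is an extended class-$\mathcal K_\infty$ function. These are the robust constraints of [1] in the coordinates of the box, without the explicit time derivatives. Each absolute value contains an affine function of $u$, so discretizing $\tau$ gives a QP no larger than the one in [1].

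**Theorem 2.** *Let Assumptions 1 and 2 hold. Use the boxes of Theorem 1 and the tubes (3), (6), with nonincreasing smoothing parameters $\sigma_j>0$.*

1. *The certified sets satisfy $\widehat{\mathcal C}_{\rm I}(\mathcal B_0)\subseteq\widehat{\mathcal C}_{\rm I}(\mathcal B_1)\subseteq\cdots\subseteq\mathcal C_{\rm I}$.*
2. *Every solution of (1) that starts in $\widehat{\mathcal C}_{\rm I}(\mathcal B_0)$ and satisfies (13) lies in $\widehat{\mathcal C}_{\rm I}(\mathcal B_j)\subseteq\mathcal C_{\rm S}$ during $[t_j,t_{j+1}]$.*
3. *Let $\omega_j(x)=\max_{a,b\in\Theta_j}\|a-b\|_x$, evaluated with $\sigma_j$. Then $L_j\le L_0$ and*
$$\delta_j(\tau,x)\le\tfrac N2\,12^{N+2}\int_0^\tau e^{2L_j(\tau-s)}\,\omega_j(\varphi_{\rm b}(s,x))\,ds.\tag{14}$$
4. *Suppose $\sigma_j\to0$ and $x$ satisfies the inequalities in (2) strictly. If all parameters in $\bigcap_j\Theta_j$ give the same backup trajectory from $x$ on $[0,T]$, then $x\in\widehat{\mathcal C}_{\rm I}(\mathcal B_j)$ for all large $j$.*

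*Proof.* The first claim and the inequality $L_j\le L_0$ follow from Lemma 1 and Theorem 1.

Since $\theta\in\mathcal B_j$, condition (13) implies $\dot H\ge-\alpha(H)$ between updates. Thus $H$ cannot become negative there. At an update, the state remains certified by the first claim. This proves the second.

Widths are the support functions of difference sets, so Theorem 1 gives
$$2w_i\in\mathcal B_j-\mathcal B_j\subseteq12^{N+2}(\Theta_j-\Theta_j).$$
Hence $d_j\le\frac N2\,12^{N+2}\omega_j$. Moreover, $d_j$ is $L_j$-Lipschitz and $\|\hat\varphi_j-\varphi_{\rm b}\|\le\delta_j$. Therefore $\partial_\tau\delta_j\le2L_j\delta_j+d_j(\varphi_{\rm b})$, which yields (14).

Under the hypotheses of the last claim, $\psi_{\rm b}(\varphi_{\rm b}(s,x))(a-b)=0$ for $a,b\in\bigcap_j\Theta_j$. Compactness gives $\omega_j(\varphi_{\rm b}(s,x))\downarrow0$ for each $s$. By (14) and dominated convergence, $\delta_j(\cdot,x)\to0$ uniformly on $[0,T]$. The claim follows from $\bar h\ge h(\varphi_{\rm b})-2L_h\delta_j$ and the corresponding bound for $\bar h_{\rm b}$. ∎

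The last claim does not require any individual parameter to be identified.

*Remark 1.* If $\Theta_j$ is a polytope, the search in Step 2 can be replaced by $r$ linear programs that test $2w_i\in12^{r+2}(\Theta_j-\Theta_j)$. A failed test supplies a separating vector $v$, and $s=W^\top v/\|W^\top v\|_1$ satisfies (8). This version is $N12^{N+2}$-tight, and Theorem 2 holds for it unchanged.

It remains to ask whether the exponential factor and the use of turning boxes are necessary.

**Theorem 3.** *Let $N\ge2$.*

1. *Every monotone $\kappa$-tight box estimator has $\kappa\ge2^{(N-1)/2}/N$. This is forced by $N-1$ exact scalar linear measurements.*
2. *No monotone ellipsoid estimator is $\kappa$-tight for a finite $\kappa$.*
3. *No box estimator with fixed axes is $\kappa$-tight for a finite $\kappa$.*

*Proof.* Definition 1 is invariant under affine changes of parameters, so take $\Theta=[-1,1]^N$.

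*Boxes.* We choose $\Theta_j=\Theta\cap V_j$, where $V_j$ is a linear subspace of dimension $r=N-j$. By containment and (5), the columns of $W_j$ form a basis of $V_j$. After seeing $\mathcal B_j$, choose
$$V_{j+1}=\{W_jz:\ z_1+\dots+z_r=0\}.$$
Then $W_{j+1}=W_jR$, where the $r\times(r-1)$ matrix $R$ has zero column sums. Monotonicity bounds its absolute row sums by one. The $\ell_1$ norms $\lambda_i$ of its columns therefore satisfy $\sum_i\lambda_i\le r$.

Column $i$ is $\lambda_i/2$ times a convex combination of vectors $e_a-e_b$. A matrix whose columns have the form $e_a-e_b$ is an incidence matrix, so its minors are $0$ or $\pm1$. Let $R'$ be $R$ without its last row. Multilinearity and the arithmetic–geometric mean inequality give
$$|\det R'|\le\prod\nolimits_i\frac{\lambda_i}2\le\Big(\frac r{2(r-1)}\Big)^{r-1}.$$

Let $J_j=\det(W_j^\top W_j)^{1/2}$, and let $\nu\in V_j$ be a unit normal to $V_{j+1}$. The columns $w_i$ of $W_j$ all have the same component along $\nu$. Denote its absolute value by $\beta$. Since $\Theta_j$ contains the unit ball of $V_j$,
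$$2r\beta=\operatorname{wid}(\mathcal B_j,\nu)\ge2.$$
The vectors $w_i-w_r$, $i<r$, span a parallelotope of volume $J_j/\beta$. The matrix $R'$ expresses $W_{j+1}$ in this basis. Hence
$$J_{j+1}=\frac{|\det R'|}{\beta}J_j\le\frac{r^r}{(r-1)^{r-1}}\,2^{-(r-1)}J_j .$$

Multiplying over $r=N,\dots,2$ gives $J_{N-1}\le N^N2^{-N(N-1)/2}J_0$. Containment gives $J_{N-1}\ge1$. Applying (5) along the coordinate axes gives $J_0\le\kappa^N$. Together, these prove the first claim.

*Ellipsoids.* Use $\Theta_j=[-1,1]\times I_j\times[-1,1]^{N-2}$, with $I_0=[-1,1]$. Project the ellipsoids onto the first two coordinates to obtain nested ellipses $E_j$. Let $m_j$ be the height of the center of $E_j$, let $b_j\le\kappa|I_j|/2$ be its half-height, and let $A_j$ be the length of its longest horizontal chord. Its chord at height $y$ has length
$$A_j\sqrt{1-(y-m_j)^2/b_j^2}.$$

One endpoint of $I_j$ is at distance at least $|I_j|/2$ from $m_j$. Choose $I_{j+1}\subseteq I_j$ to contain this endpoint and have length $|I_j|/(4\kappa)$. By (5), every height in $E_{j+1}$ is at distance at least $|I_j|/4$ from $m_j$. Since $E_{j+1}\subseteq E_j$,
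$$A_{j+1}\le A_j\sqrt{1-1/(4\kappa^2)}.$$
Thus $A_j\to0$. This contradicts $A_j\ge2$, which follows from containment.

*Fixed axes.* Let $\Theta_1$ be a segment with a nonzero component along every axis. Any enclosing box with these axes has interior, whereas $\Theta_1$ has zero width in some direction. ∎

*Remark 2.* Theorems 1 and 3 place the best factor between $2^{(N-1)/2}/N$ and $12^{N+2}$. The proof of the lower bound shows that the inflation must already be present in $\mathcal B_0$. Our constant is large, and it also enters $L_j$ when $\psi_{\rm b}$ depends on the state. The method is therefore most useful when $\Theta_j$ becomes very thin. One can also keep the certificate built from the smallest axis-aligned box. By Lemma 1, the union of the two certified sets is still nested and contained in $\mathcal C_{\rm I}$.

## V. Vertical Quadrotor Example

Consider normalized altitude dynamics with uncertain drift and thrust gain,
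$$\dot p_z=v_z,\qquad\dot v_z=-2+\theta_1+(5+\theta_2)u,\qquad u\in[0,1],\quad\Theta=[-1,1]^2.$$
Take $k_{\rm b}=1$, $h=p_z$, $h_{\rm b}=\min\{p_z,v_z\}$, and $T=2$. We compute only the certified sets, so we set $\sigma=0$ and do not need $h_{\rm b}$ to be differentiable. The backup acceleration $3+\theta_1+\theta_2$ is at least one, which makes $\mathcal C_{\rm B}$ invariant. Since $\psi_{\rm b}$ is constant, $L=1$ for every box.

Suppose an exact measurement at full thrust gives the acceleration $3$. Then $\Theta_1$ is the diagonal $\theta_1+\theta_2=0$ of $\Theta$, and the backup flow is known. The set $\mathcal C_{\rm I}$ contains every state with $-6\le v_z\le0$ and $p_z\ge v_z^2/6$.

The smallest axis-aligned box containing $\Theta_1$ is still $\Theta$. It gives $d=2$ and $\delta(T)=2(e^2-1)>12$. The terminal condition then requires $v_z>6$, so no descending state is certified. Further measurements at full thrust do not change this.

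The proposed estimator starts from $W=\operatorname{diag}(144,12)$. The measurement gives $s=(12/13,1/13)$ and $p=0$. Lemma 2 selects $k=1$ and $q_2=(-1/12,1)$. After the first column is deleted, $\mathcal B_1$ has center zero and the single generator $w_1=(-12,12)$. Since $\psi_{\rm b}w_1=0$, the tube vanishes and $\widehat{\mathcal C}_{\rm I}(\mathcal B_1)=\mathcal C_{\rm I}$, although neither parameter interval has narrowed.

## VI. Conclusion

We showed that element-wise error bounds in changing coordinates can remain nested while following any decreasing sequence of compact convex parameter sets, within a factor that depends only on the dimension. For globally Lipschitz backup dynamics and barriers, this gives adaptive bCBFs whose certified sets never shrink. For deterministic causal rules, the factor is necessarily exponential, and neither fixed axes nor nested ellipsoids admit a finite factor when $N\ge2$. The optimal base, between $\sqrt2$ and $12$, remains open. It is also open whether zonotopes with polynomially many generators admit a polynomial factor.

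## Appendix

We prove the second part of Lemma 1. Let $x=(x_0,\xi)\in\mathbb R\times\mathbb R^N$, let $v(\xi)=(\tanh\xi_i)_{i=1}^N$, and let $M=\max_{a\in\Theta}\|a\|_1$. Consider
$$\dot x_0=v(\xi)^\top\theta+u,\qquad\dot\xi=0,\qquad\mathcal U=[-M,M],$$
with $k_{\rm b}=-M$, $h=1-x_0$, and $h_{\rm b}=-x_0$. Assumption 1 holds. For a fixed box and $\sigma=0$, (3) gives
$$\bar h_{\rm b}(x)=-x_0+MT-T\big(v^\top\hat\theta+\|W^\top v\|_1\big)+O(T^2),$$
where the remainder does not depend on $x_0$. The expression in parentheses is the support function of the box at $v$.

If $\mathcal B'\not\subseteq\mathcal B$, separation and scaling give $v\in(-1,1)^N$ at which the support function of $\mathcal B'$ is strictly larger than that of $\mathcal B$. Choose $\xi$ with $v(\xi)=v$, and choose $x_0=O(T)$ so that $\bar h_{\rm b}(x)=0$ for $\mathcal B$. For small $T$, we have $\bar h(\tau,x)=1+O(T)>0$ on $[0,T]$, while $\bar h_{\rm b}'(x)<0$. Thus $x\in\widehat{\mathcal C}_{\rm I}(\mathcal B)\setminus\widehat{\mathcal C}_{\rm I}(\mathcal B')$. ∎

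## References

[1] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[3] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, 2020.

[4] D. E. J. van Wijk, D. Lee, E. Daş, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control," arXiv:2603.18450, 2026.

[5] M. Y. Uzun and E. Daş, "Backup control barrier functions with memory for online set expansion," arXiv:2610.05381, 2026.

[6] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Syst. Lett.*, 2021.

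[7] M. H. Cohen, M. Mann, K. Leahy, and C. Belta, "Uncertainty quantification for recursive estimation in adaptive safety-critical control," arXiv:2304.01901, 2023.

[8] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 2019.

[9] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, and M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," *Int. J. Robust Nonlinear Control*, 2021.

[10] V. Adetola, D. DeHaan, and M. Guay, "Adaptive model predictive control for constrained nonlinear systems," *Syst. Control Lett.*, 2009.

[11] E. Fogel and Y. F. Huang, "On the value of information in system identification—Bounded noise case," *Automatica*, 1982.

[12] A. Vicino and G. Zappa, "Sequential approximation of feasible parameter sets for identification with set membership uncertainty," *IEEE Trans. Autom. Control*, 1996.

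[13] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Near-optimal streaming ellipsoidal rounding for general convex polytopes," in *Proc. ACM Symp. Theory Comput.*, 2024.

[14] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, 2017.

[15] O. Caprani and K. Madsen, "Mean value forms in interval analysis," *Computing*, 1980.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.
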